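# How many bases does the split closure need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li proved that the split closure of a mixed integer linear program is the intersection of the split closures of its bases, provided infeasible bases are included. We determine how many bases this requires in the worst case. With $m$ constraints and a fixed number $n\ge 3$ of variables, the answer is $\Theta(m^{2\lfloor n/2\rfloor})$. Thus, in odd dimension, a vanishing fraction of the $\binom mn$ possible bases always suffices. In even dimension $n\ge4$, with at least four integer variables, a constant fraction can be indispensable. For a single split disjunction and fixed $n\ge 4$, the answer is $\Theta(m^{2\lfloor (n-1)/2\rfloor})$. If the linear relaxation is feasible, the bases within $\lfloor n/2\rfloor$ pivots of a feasible basis suffice, and this distance is best possible. As a by-product, for fixed $d\ge3$, the maximum number of facets of the Minkowski sum of two polytopes in $\mathbb R^d$ with at most $m$ facets each is $\Theta(m^{2\lfloor d/2\rfloor})$.

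## 1. Introduction

The intersection cut of Balas [4] is computed from a disjunction and one basis of the linear relaxation of a Mixed Integer Linear Program (MILP). The split closure of Cook, Kannan and Schrijver [10] is defined from all the constraints at once. Andersen, Cornuéjols and Li [3] connected the two notions by proving that intersection cuts describe the split closure. Their theorem extends a result of Balas and Perregaard [5] on 0–1 disjunctions, and a short proof was later given by Dash, Günlük and Raack [11].

The usual way to describe a split closure is now to treat one basis and then run through all of them. This is how Vielma [17] obtains a constructive description, how Basu, Conforti, Di Summa and Jiang [7] bound the size of the closure in the plane, and how Bhardwaj and Narayanan [8] build extended formulations. The contribution of one basis can be large: by [8], the split closure of a tetrahedron can have exponentially many facets.

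We ask about the other factor, the number of bases. For the Chvátal closure, the optimal bases of linear objectives suffice, and $O(m^{\lfloor n/2\rfloor})$ of them cover all objectives. For the split closure, a planar example in [3] shows that an infeasible basis may be needed. It does not say how many infeasible bases are needed, or how far from feasibility one has to go. We are not aware of earlier work on either question. This paper answers both.

For a single disjunction, the question leads to Minkowski sums. The maximum number of facets of a sum is known in terms of the numbers of vertices of the summands [14, 1]. In terms of their numbers of facets, it was determined in dimension three by Fogel, Halperin and Weibel [12], and Karavelas and Tzanaki [14] point out the lack of such results from dimension four on. We obtain its order of growth for two summands. Our asymptotic statements concern fixed dimension. When the dimension varies, one integer variable can already produce exponentially many facets [13].

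### 1.1. Notation

The feasible set of the MILP consists of the points of
$$P:=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ i\in M\},\qquad M:=\{1,\dots,m\},$$
whose coordinates in a non-empty set $N_I$ are integers. We assume that the vectors $a_i$ are non-zero and span $\mathbb R^n$. The slack of constraint $i$ is the affine function $s_i(x):=b_i-a_i^Tx$. For $S\subseteq M$, let $P(S):=\{x: s_i(x)\ge0,\ i\in S\}$.

A *basis* is a set of $n$ constraints with linearly independent vectors $a_i$. It is *feasible* if the point at which these constraints are tight lies in $P$. The *distance* between bases $B$ and $F$ is $|B\setminus F|$, the number of pivots needed to pass from one to the other.

A non-constant affine function $\ell$ defines the disjunction $\ell(x)\le0\ \vee\ \ell(x)\ge1$ and the hulls
$$H(S,\ell):=\operatorname{Conv}\{x\in P(S):\ \ell(x)\le 0\text{ or }\ell(x)\ge1\}.$$
We call $\ell$ a *split function* if $\ell(x)=\pi^Tx-\pi_0$, where $(\pi,\pi_0)\in\mathbb Z^{n+1}$ and $\pi\neq0$ is supported on $N_I$. Let $\mathrm{SC}(S)$ be the intersection of the sets $H(S,\ell)$ over all split functions. The *split closure* is $\mathrm{SC}:=\mathrm{SC}(M)$. Theorem 1 and Corollary 1 of [3] state that
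$$H(M,\ell)=\bigcap_B H(B,\ell),\qquad \mathrm{SC}=\bigcap_B \mathrm{SC}(B),\tag{1}$$
where $B$ ranges over all bases.

A family of bases *describes* $H(M,\ell)$, or $\mathrm{SC}$, if the corresponding intersection in (1) can be restricted to that family. A basis is *indispensable* for one of these sets if it belongs to every family that describes it. Let $\beta(n,m)$ be the least integer such that the split closure of every MILP with $n$ variables and at most $m$ constraints is described by at most that many bases. Define $\beta_1(n,m)$ in the same way for the hulls $H(M,\ell)$.

Constants in asymptotic notation depend only on the dimension. We use the Upper Bound Theorem [15] in the following form: a polyhedron in $\mathbb R^d$ defined by $m$ inequalities has $O(m^{\lfloor d/2\rfloor})$ faces.

### 1.2. Main contributions

The main result, Theorem 2, gives the order of $\beta(n,m)$ for every $n\ge3$. Theorem 3 does the same for $\beta_1(n,m)$ and $n\ge4$, and Corollary 1 is the consequence for Minkowski sums.

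The upper bound in Theorem 2 comes from a sharper form of (1), Theorem 1, in which every basis lies in the union of two feasible bases. The idea behind it is already present in Lemma 13 of [3], where a basis is assembled from two faces. Most of the work lies in the matching lower bounds.

Sect. 2 states the results, and Sect. 3 proves the upper bounds. Sect. 4 gives a method for producing indispensable bases. Sect. 5 applies it to prove the lower bounds.

## 2. Outline

### 2.1. Bases and intersection cuts

The slacks of a basis $B$ are affine coordinates on $\mathbb R^n$. Hence there is a unique expression
$$\ell=f+\sum_{i\in B}u_is_i=f+s^+-s^-,\qquad s^+:=\sum_{u_i>0}u_is_i,\quad s^-:=\sum_{u_i<0}|u_i|s_i.\tag{2}$$
When $0<f<1$, the *intersection cut* of $B$ and $\ell$ is
$$\frac{s^+(x)}{1-f}+\frac{s^-(x)}{f}\ge1.\tag{3}$$

**Lemma 1** ([3, Lemma 1]). *If $0<f<1$, then $H(B,\ell)$ is the set of points of $P(B)$ that satisfy (3). Otherwise $H(B,\ell)=P(B)$.*

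We also need to know where the cut is tight.

**Lemma 2.** *Let $0<f<1$ and $x\in P(B)$.*

(i) *If $\ell(x)\le0$, then (3) is tight at $x$ if and only if $\ell(x)=0$ and $s^+(x)=0$.*

(ii) *If $\ell(x)\ge1$, then (3) is tight at $x$ if and only if $\ell(x)=1$ and $s^-(x)=0$.*

*Proof.* By (2), the left-hand side of (3) equals both
$$1+\frac{s^+}{f(1-f)}-\frac{\ell}{f}\qquad\text{and}\qquad 1+\frac{s^-}{f(1-f)}+\frac{\ell-1}{1-f}.\qquad\square$$

### 2.2. Distance from feasibility

**Theorem 1.** *Let $P\ne\emptyset$. There is a family $\mathcal F$ of $O(m^{\lfloor n/2\rfloor})$ feasible bases such that*
$$\mathcal U:=\{B \text{ a basis}:\ B\subseteq F\cup F'\text{ for some }F,F'\in\mathcal F\}$$
*describes $H(M,\ell)$ for every non-constant affine function $\ell$. In particular, $\mathcal U$ describes $\mathrm{SC}$.*

If $B\subseteq F\cup F'$, then $F$ or $F'$ contains at least half of $B$. So the bases within distance $\lfloor n/2\rfloor$ of a feasible basis describe the split closure. With one pivot fewer, almost all of its strength can be lost.

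**Proposition 1.** *For every $n\ge2$ and $\delta>0$, there is a MILP with $n$ variables, one of them integer, with the following property. The split closure closes the whole integrality gap, which is positive. The sets $\mathrm{SC}(B)$, for all bases $B$ at distance less than $\lfloor n/2\rfloor$ from a feasible basis, together close less than a fraction $\delta$ of it.*

*Proof.* Let $h:=\lfloor n/2\rfloor$, let $N$ be a multiple of $2h$, and let $T:=\{k/N: k\in\mathbb Z,\ |k|\le N\}$. Minimize $\sum_r z_r$ subject to
$$z_r\ge2\tau y_r-\tau^2\qquad(\tau\in T,\ r=1,\dots,h).$$
The integer variable is $x_1:=\frac12+\sum_ry_r$, used as a coordinate in place of $y_1$. For odd $n$, add a continuous variable subject only to non-negativity.

The linear relaxation has value $0$. Summing the constraints with $\tau=1/(2h)$, or those with $\tau=-1/(2h)$, gives $\sum_r z_r\ge1/(4h)$ on both sides of the disjunction $x_1\le0\vee x_1\ge1$. This value is attained by the feasible solution $y_r=1/(2h)$, $z_r=y_r^2$.

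Every basis has two constraints in each block $r$. In a feasible basis they correspond to consecutive elements of $T$. A basis $B$ at distance less than $h$ from a feasible basis therefore has consecutive elements $\tau$ and $\tau+1/N$ in some block $r$.

Let $\bar x$ be the point with all $z$-coordinates equal to $1/N$, with $y=0$, and with the extra variable equal to $0$. Adding $\pm(\frac12,\tau)$ to $(y_r,z_r)$ changes the two slacks of $B$ in that block by at most $1/N$. This gives points of $P(B)$ with $x_1=1$ and $x_1=0$, so $\bar x\in\mathrm{SC}(B)$. The objective value of $\bar x$ is $h/N$, and the fraction of the gap closed is at most $4h^2/N$. $\square$

### 2.3. The number of bases

**Theorem 2.** *For fixed $n\ge3$,*
$$\beta(n,m)=\Theta\big(m^{2\lfloor n/2\rfloor}\big).$$
*More precisely, for all $n\ge3$ and $N\ge1$, there is a rational polytope in $\mathbb R^n$ with at most $nN+1$ constraints and at least $N^{2\lfloor n/2\rfloor}$ bases that are indispensable for $\mathrm{SC}$. This holds for every $N_I$ containing the first $\min\{n,4\}$ indices. For odd $n\ge5$, it holds for every $N_I$ containing $1$.*

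For even $n\geq4$, all but one of the constraints of this polytope fall into $n$ groups of size $N$. Every choice of one constraint from each group is an indispensable basis. Thus the trivial bound $\binom mn\le(em/n)^n$ is matched by $\lfloor (m-1)/n\rfloor^n$.

For a single disjunction, the exponent is always less than $n$.

**Theorem 3.** *For fixed $n\ge4$, both $\beta_1(n,m)$ and the maximum number of facets of $H(M,\ell)$ are $\Theta(m^{2\lfloor (n-1)/2\rfloor})$. The lower bounds are attained by rational polytopes with $\ell(x)=x_1$.*

**Corollary 1.** *For fixed $d\ge3$, the maximum number of facets of $Q_0+Q_1$, over polytopes $Q_0,Q_1\subseteq\mathbb R^d$ with at most $m$ facets each, is $\Theta(m^{2\lfloor d/2\rfloor})$.*

For example, a sum of two 4-polytopes with $m$ facets can have on the order of $m^4$ facets.

Theorems 2 and 3 concern exact descriptions. The polytopes that prove them are small perturbations of a simplex, so they give no lower bound for approximate descriptions. Also, if $n$ is even and only two or three variables are integer, our bounds place the exponent between $n-2$ and $n$ without determining it.

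## 3. Upper bounds

### 3.1. Pairs of feasible bases

We test membership in a hull with a linear program of the kind used by Bonami [9]. Let $\pi$ be the linear part of $\ell$, and let $\bar x\in P$ satisfy $0<\varphi<1$, where $\varphi:=\ell(\bar x)$. For $S\subseteq M$ and $\sigma\in\mathbb R^m_+$, define
$$\mu(S,\sigma):=\sup\Big\{\pi^Td:\ -\frac{\sigma_i}{\varphi}\le a_i^Td\le\frac{\sigma_i}{1-\varphi},\ i\in S\Big\}.\tag{4}$$
Since $d=0$ is feasible, linear programming duality gives
$$\mu(S,\sigma)=\min\Big\{\sum_{i\in S}\sigma_i\Big(\frac{v_i}{1-\varphi}+\frac{v_i'}{\varphi}\Big):\ \sum_{i\in S}(v_i-v_i')a_i=\pi,\ v,v'\ge0\Big\},\tag{5}$$
where an empty minimum is $+\infty$.

**Lemma 3.** *Let $\sigma_i=s_i(\bar x)$ for all $i$. Then $\bar x\in H(S,\ell)$ if and only if $\mu(S,\sigma)\ge1$.*

*Proof.* The point $\bar x$ lies in $H(S,\ell)$ if and only if it lies on a segment in $P(S)$ that joins the two sides of the disjunction. Such a segment can be shortened so that $\ell$ equals $0$ and $1$ at its ends. The ends are then $\bar x-\varphi d$ and $\bar x+(1-\varphi)d$, with $\pi^Td=1$. The constraints in (4) say exactly that these two points lie in $P(S)$. Finally, a feasible $d$ with $\pi^Td\ge1$ can be scaled down so that $\pi^Td=1$. $\square$

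*Proof of Theorem 1.* Let $P^\epsilon\supseteq P$ be obtained by replacing each $b_i$ with $b_i+\epsilon^i$. This is the lexicographic perturbation. For all sufficiently small $\epsilon>0$, no point is tight in $n+1$ perturbed constraints, and the family $\mathcal F$ of feasible bases of $P^\epsilon$ does not depend on $\epsilon$. Letting $\epsilon\to0$ shows that these bases are feasible for $P$. They correspond to the vertices of $P^\epsilon$, so $|\mathcal F|=O(m^{\lfloor n/2\rfloor})$. Every non-empty face of $P^\epsilon$ has a vertex. Hence the perturbed constraints that are tight at any one point of $P^\epsilon$ are contained in a member of $\mathcal F$.

Let $\bar x\notin H(M,\ell)$. We must find $B\in\mathcal U$ with $\bar x\notin H(B,\ell)$.

Suppose first that $\bar x\notin P$. Then $\bar x\notin P^\epsilon$ for small $\epsilon$. A segment from a point of $P^\epsilon$ to $\bar x$ leaves $P^\epsilon$ through a constraint that $\bar x$ violates. This constraint belongs to some $F\in\mathcal F\subseteq\mathcal U$, and $\bar x\notin P(F)$.

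Now suppose that $\bar x\in P$, so that $0<\ell(\bar x)<1$. Let $\sigma$ and $\sigma^\epsilon$ be the slack vectors of $\bar x$ in $P$ and $P^\epsilon$. Lemma 3 gives $\mu(M,\sigma)<1$. By (5), $\mu(M,\sigma^\epsilon)<1$ for small $\epsilon$.

For the data $(M,\sigma^\epsilon)$, take an optimal solution $d$ of (4) and a basic optimal solution $(v,v')$ of (5). The set $S:=\{i:v_i+v_i'>0\}$ indexes linearly independent vectors $a_i$. By complementary slackness, the perturbed constraints with $v_i>0$ are tight at $\bar x+(1-\varphi)d$, and those with $v_i'>0$ are tight at $\bar x-\varphi d$. Both points lie in $P^\epsilon$. Therefore $S\subseteq F\cup F'$ for some $F,F'\in\mathcal F$.

Extend $S$ to a basis $B\subseteq F\cup F'$. The pair $(v,v')$ remains feasible in (5) for the set $B$. Since $\sigma\le\sigma^\epsilon$, we obtain $\mu(B,\sigma)\le\mu(M,\sigma^\epsilon)<1$. By Lemma 3, $\bar x\notin H(B,\ell)$. $\square$

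Since $|\mathcal U|\le\binom{2n}{n}|\mathcal F|^2$, this proves the upper bound in Theorem 2 when $P\neq\emptyset$. If $P=\emptyset$, some set of at most $n+1$ constraints is inconsistent, and one basis containing each of them suffices.

### 3.2. One disjunction

**Lemma 4.** *For $n\ge4$, the hull $H(M,\ell)$ has $O(m^{2\lfloor (n-1)/2\rfloor})$ facets and is described by $O(m^{2\lfloor (n-1)/2\rfloor})$ bases.*

*Proof.* By (1) and Lemma 1, the hull is defined by the constraints of $P$ and the intersection cuts. Each of these inequalities is valid for some $H(B,\ell)$. A linear system with non-empty solution set is equivalent to a subsystem consisting of one inequality per facet and at most $2n$ implicit equalities. The number $2n$ comes from Steinitz's theorem on positive spanning sets. An inconsistent system has an inconsistent subsystem of size at most $n+1$. It therefore suffices to count facets.

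At most $m$ facets are defined by constraints of $P$. Any other facet $\Phi$ is defined by an intersection cut, and it is the convex hull of those of its points that satisfy the disjunction. By Lemma 2, these points lie in the slices $Q_k:=P\cap\{x:\ell(x)=k\}$, $k=0,1$. Hence $\Phi$ is determined by the faces $\Phi\cap Q_0$ of $Q_0$ and $\Phi\cap Q_1$ of $Q_1$. Each slice has $O(m^{\lfloor (n-1)/2\rfloor})$ faces. $\square$

## 4. Indispensable bases

### 4.1. A certificate

Let $\ell$ be a split function with linear part $\pi$. A finite set $D\subseteq\mathbb R^n$ *isolates* $\ell$ if every $\pi'\in\mathbb Z^n$ that is not an integer multiple of $\pi$ satisfies $|\pi'^Td|\ge1$ for some $d\in D$.

A *certificate* for a basis $B$ consists of a split function $\ell$, a partition of $B$ into non-empty sets $B^+$ and $B^-$, points $x^0,x^1\in P$ with midpoint $\bar x$, and a finite set $D$, such that the following hold.

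(C1) In (2), $u_i>0$ for $i\in B^+$ and $u_i<0$ for $i\in B^-$.

(C2) $\ell(x^0)=0$ and $\ell(x^1)=1$. The constraints tight at $x^0$ are exactly those in $B^+$, and the constraints tight at $x^1$ are exactly those in $B^-$.

(C3) $D$ isolates $\ell$, and the points $\bar x\pm d$, $d\in D$, lie in the interior of $P$.

The first two conditions rule out other bases for the same disjunction. The third rules out other disjunctions.

**Lemma 5.** *Suppose that $B$ has a certificate.*

(i) *The intersection cut of $B$ and $\ell$ exists and is tight at $x^0$ and $x^1$.*

(ii) *$\bar x$ is an interior point of $P$ and of $H(B',\ell)$ for every basis $B'\ne B$.*

(iii) *$B$ is indispensable for $H(M,\ell)$ and for $\mathrm{SC}$.*

*Proof.* (i) Evaluating (2) at the two points gives $f=s^-(x^0)>0$ and $1-f=s^+(x^1)>0$. Now apply Lemma 2.

(ii) No constraint is tight at both $x^0$ and $x^1$, so $\bar x$ is interior to $P$. Suppose that it is not interior to $H(B',\ell)$. By Lemma 1, the intersection cut of $B'$ exists and is tight at $\bar x$. It is valid at $x^0$ and $x^1$, hence tight at both.

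Consider the expression (2) for $B'$. By Lemma 2, each constraint with a positive coefficient is tight at $x^0$, and each constraint with a negative coefficient is tight at $x^1$. By (C2), all of them lie in $B$. Thus $\ell$ is an affine combination of the slacks in $B\cap B'$. The expression (2) for $B$ is unique and involves all $n$ slacks, so $B'=B$.

(iii) By (i), there are points arbitrarily close to $\bar x$ that violate the cut of $B$. By (ii) and (C3), we can choose such a point $x^*\in P$ so that:

- $0<\ell(x^*)<1$,
- $x^*\pm d\in P$ for all $d\in D$, and
- $x^*\in H(B',\ell)$ for all $B'\ne B$.

This proves the first assertion. For the second, we show that $x^*\in H(B',\ell')$ for every $B'\ne B$ and every split function $\ell'$. We may assume that $0<\ell'(x^*)<1$. Let $\pi'$ be the linear part of $\ell'$.

If $\pi'$ is an integer multiple of $\pi$, then $\ell'$ is integer wherever $\ell$ is. So $\ell$ takes no integer value on the open strip $0<\ell'<1$. This strip contains $x^*$, and is therefore contained in the strip $0<\ell<1$. It follows that $x^*\in H(B',\ell)\subseteq H(B',\ell')$.

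Otherwise, choose $d\in D$ with $|\pi'^Td|\ge1$. Both points $x^*\pm d$ lie in $P$ and satisfy the disjunction of $\ell'$. Hence $x^*\in H(B',\ell')$. $\square$

### 4.2. Perturbing an orthant

We obtain certificates by replacing each facet of an orthant with a group of nearly parallel constraints. The construction is related to the deformed products of Amenta and Ziegler [2]. It is convenient to describe the groups as a computation.

A *program* on $\mathbb R^p$ with $q$ steps is a sequence $G_1,\dots,G_q$ of finite non-empty sets, where $G_r$ consists of affine functions on $\mathbb R^p\times\mathbb R^{r-1}$. On input $\xi\in\mathbb R^p$, it computes
$$y_r(\xi):=\max_{g\in G_r}\ g\big(\xi,y_1(\xi),\dots,y_{r-1}(\xi)\big),\qquad r=1,\dots,q.$$
Its *size* is $\sum_r|G_r|$. An input is *regular* if every maximum is attained by a unique function. The sequence of maximizers is then its *trace*. All inputs close to a regular input are regular and have the same trace.

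Let $(\xi,\eta)\in\mathbb R^p\times\mathbb R^q$ be affine coordinates on $\mathbb R^n$, with $p,q\ge1$. Let $\Gamma$ be a program on $\mathbb R^p$ with $q$ steps, and let $\Gamma'$ be a program on $\mathbb R^q$ with $p$ steps. A *seed* is a tuple $(\ell,\xi^*,\eta^*,D)$ with the following properties. Inequalities between vectors hold in every coordinate.

(S1) $\ell$ is a split function of the form $\frac12+u^T\xi-v^T\eta$, with $u>0$ and $v>0$.

(S2) $\xi^*>0$ and $\eta^*>0$ are regular inputs of $\Gamma$ and $\Gamma'$, and $u^T\xi^*=v^T\eta^*=\frac12$.

(S3) $D$ isolates $\ell$, and $\frac12(\xi^*,\eta^*)\pm d>0$ for all $d\in D$, where $d$ is written in the coordinates $(\xi,\eta)$.

**Lemma 6.** *Suppose that finitely many seeds are given, no two with the same pair of traces. Then there is a rational polytope with $1+\operatorname{size}(\Gamma)+\operatorname{size}(\Gamma')$ constraints in which each seed gives a different basis with a certificate. The certificate uses the split function of the seed.*

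*Proof.* For $\epsilon>0$, associate with $\Gamma$ the constraints
$$\eta_r\ \ge\ \epsilon^r\,g\Big(\xi,\frac{\eta_1}{\epsilon},\dots,\frac{\eta_{r-1}}{\epsilon^{r-1}}\Big),\qquad g\in G_r,\quad r=1,\dots,q.\tag{6}$$
Associate constraints with $\Gamma'$ in the same way, exchanging $\xi$ and $\eta$. Every coefficient on the right of (6) is $O(\epsilon)$. Thus, as $\epsilon\to0$, the slack of each constraint from step $r$ of $\Gamma$ tends to $\eta_r$, and the slack of each constraint from step $r$ of $\Gamma'$ tends to $\xi_r$.

Add the constraint $\sum_r\xi_r+\sum_r\eta_r\le R$. Take $R$ so large that it is strict at $(\xi^*,0)$, $(0,\eta^*)$ and $\frac12(\xi^*,\eta^*)\pm d$, for every seed and every $d\in D$. For small $\epsilon$, the resulting polyhedron lies in a slightly perturbed simplex, so it is bounded.

Fix a seed. Let $B^-$ consist of the constraints in the trace of $\xi^*$, and let $B^+$ consist of those in the trace of $\eta^*$. Different seeds give different sets $B:=B^+\cup B^-$. The slacks in $B$ tend to the $n$ coordinate functions. So, for small $\epsilon$, the set $B$ is a basis and the coefficients in (2) are close to $(u,-v)$. This gives (C1).

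For $\rho$ in a small interval around $1$, the input $\rho\xi^*$ is regular with the same trace as $\xi^*$. Consider the point
$$x(\rho):=\big(\rho\xi^*;\ \epsilon\,y_1(\rho\xi^*),\dots,\epsilon^qy_q(\rho\xi^*)\big).$$
It satisfies (6), with equality exactly for the constraints in $B^-$. Moreover, $\ell(x(\rho))=\frac{1+\rho}{2}+O(\epsilon)$, uniformly on the interval. By the intermediate value theorem, there are values $\rho_\epsilon\to1$ such that $x^1:=x(\rho_\epsilon)$ satisfies $\ell(x^1)=1$. Since $x^1\to(\xi^*,0)$ and $\xi^*>0$, all constraints other than (6) are strict at $x^1$ for small $\epsilon$. The symmetric construction gives $x^0\to(0,\eta^*)$. This proves (C2).

The midpoint of $x^0$ and $x^1$ tends to $\frac12(\xi^*,\eta^*)$, so (S3) gives (C3) for small $\epsilon$. As there are finitely many seeds, one value of $\epsilon$ works for all of them.

It remains to make the constraints rational in the variables $x$. By (C1), the equations $\ell=0$ and $s_i=0$, $i\in B^+$, have linearly independent normals. After a small change of the constraints, they therefore still have a solution close to $x^0$. The same holds for $x^1$. All other requirements of a certificate are open conditions, and so is boundedness. Hence any sufficiently close rational system has the stated properties. $\square$

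## 5. Lower bounds

Most steps in our programs are of one type. Let $z$ be an affine function of the input and of earlier outputs, and let $T\subseteq\mathbb R$ be finite. *Rounding $z$ to $T$* is the step
$$y:=\max_{\tau\in T}\,(2\tau z-\tau^2)=z^2-\min_{\tau\in T}\,(z-\tau)^2.\tag{7}$$
Its maximizer corresponds to the element of $T$ nearest to $z$. An *idle* step consists of the zero function alone. Every step below has at most $N$ functions, so Lemma 6 gives at most $nN+1$ constraints.

### 5.1. One disjunction

**Lemma 7.** *For $n\ge4$ and $N\ge1$, there is a rational polytope in $\mathbb R^n$ with at most $nN+1$ constraints in which $N^{2\lfloor (n-1)/2\rfloor}$ bases have a certificate with $\ell(x)=x_1$.*

*Proof.* Let $x_1:=\frac12+\sum_r\xi_r-\sum_r\eta_r$. Let $x_2,\dots,x_n$ be the coordinates of $(\xi,\eta)$ other than $\xi_1$, each multiplied by a large number $K$. The unit vectors of the variables $x_2,\dots,x_n$ isolate $x_1$. In the coordinates $(\xi,\eta)$, their entries have absolute value at most $1/K$. Thus (S3) holds for any finite list of positive points once $K$ is large.

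It remains to construct programs with many traces on positive inputs of coordinate sum $\frac12$. On $\mathbb R^p$, put $\theta_r:=6nN\xi_r$ for $r<p$. Every choice of $\theta_1,\dots,\theta_{p-1}$ strictly between $0$ and $3N$ determines such an input. We use the same parametrization on $\mathbb R^q$.

*Even $n=2h$.* Take $p=q=h$. Each program rounds $\theta_1,\dots,\theta_{h-1}$ to $\{1,\dots,N\}$ and has one idle step. The inputs with all $\theta_r\in\{1,\dots,N\}$ are regular and have $N^{h-1}$ different traces. This gives $N^{n-2}$ seeds.

*Odd $n=2h+1$, $h\ge2$.* Take $p=h$ and $q=h+1$. The program $\Gamma'$ has $h$ parameters and $h$ steps. Rounding each parameter gives $N^h$ traces.

The program $\Gamma$ has only $h-1$ parameters, but it has $h+1$ steps. We spend three steps on $\theta_1$, using the folding idea familiar from the counting of linear regions of neural networks [16]:

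1. Round $\theta_1$ to $\{2,4,\dots,2N\}$.
2. Round $\theta_1$ to $\{3,5,\dots,2N+1\}$.
3. Round $(1-y_1+y_2)/2$ to $T:=\{k/(N+1):k=1,\dots,N\}$.

Let $\theta_1=2i+\tau$, with $i\in\{1,\dots,N\}$ and $\tau\in T$. The first two steps select $2i$ and $2i+1$ uniquely. By (7),
$$y_1-y_2=(1-\tau)^2-\tau^2=1-2\tau,$$
so the third step selects $\tau$. These three steps give $N^2$ traces. The remaining $h-2$ steps round $\theta_2,\dots,\theta_{h-1}$ to $\{1,\dots,N\}$. Thus $\Gamma$ also has $N^h$ traces, and there are $N^{n-1}$ seeds.

In both cases, Lemma 6 completes the proof. $\square$

*Proof of Theorem 3.* The upper bounds are Lemma 4. For the lower bounds, take $N:=\lfloor(m-1)/n\rfloor$ in Lemma 7. The bases obtained are indispensable by Lemma 5(iii). Let $B$ be one of them, and let $\bar x_B$ be the midpoint in its certificate. By (1) and Lemma 5, the hull $H(M,x_1)$ coincides near $\bar x_B$ with the half-space of the cut of $B$. So this cut defines a facet. The facets are distinct, because the cut of any other basis is strict at $\bar x_B$. $\square$

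*Proof of Corollary 1.* Every facet of $Q_0+Q_1$ is the sum of a face of $Q_0$ and a face of $Q_1$. The Upper Bound Theorem gives the upper bound.

For the lower bound, use the polytope in the preceding proof with $n=d+1$. Let $Q_0$ and $Q_1$ be its slices at $x_1=0$ and $x_1=1$, viewed in $\mathbb R^d$. Each has at most $m$ facets. The slice of $H(M,x_1)$ at $x_1=\frac12$ is $\frac12(Q_0+Q_1)$, and it contains every point $\bar x_B$. The hyperplane of the cut of $B$ contains $x^0$ and $x^1$, so it is not parallel to this slice. The cut therefore defines a facet of $\frac12(Q_0+Q_1)$ through $\bar x_B$. As before, different bases give different facets. $\square$

### 5.2. The split closure in even dimension

In even dimension, one disjunction accounts for only $O(m^{n-2})$ bases. We therefore use $N^2$ disjunctions, each isolated in its own region of the orthant. They come from the powers of a unit in a real quadratic field. Units of number fields were used in a similar way by Bárány, Howe and Lovász [6] to construct integer hulls with many vertices. Let
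$$\lambda:=6+\sqrt{35},\qquad\text{so that}\qquad\lambda+\lambda^{-1}=12,\quad\lambda-\lambda^{-1}>10.$$

Let $n=2h\ge4$ and $p=q=h$. For $\xi\in\mathbb R^h$ and $i\ge0$, define
$$t(\xi):=\xi_1+\sum_{r\ge3}\xi_r,\qquad w_i(\xi):=\lambda^i\,t(\xi)+\lambda^{-i}\xi_2.$$
These functions satisfy
$$w_{i+2}-w_{i+1}=(w_{i+1}-w_i)+10\,w_{i+1}.\tag{8}$$
For $i,j\ge0$, put
$$\begin{aligned}\ell_{ij}&:=\tfrac12+w_i(\xi)-w_j(\eta), & \omega_i&:=10\,w_i(\xi),\\ \delta_i&:=w_{i+1}(\xi)-w_i(\xi), & \delta_j'&:=w_{j+1}(\eta)-w_j(\eta).\end{aligned}$$

The variables of the MILP are $(x_1,x_2,x_3,x_4):=(\ell_{00},\delta_0,\delta_0',\omega_0)$, followed by $K\xi_r$ and $K\eta_r$ for $r\ge3$. The number $K$ is chosen last. This change of coordinates is invertible, because $w_0$ and $w_1$ determine $t$ and $\xi_2$. We assume that $\{1,2,3,4\}\subseteq N_I$.

**Lemma 8.** *For all $i,j\ge0$, the functions $1,\ell_{ij},\delta_i,\delta_j',\omega_i$ generate the same additive group as $1,x_1,\dots,x_4$. In particular, $\ell_{ij}$ is a split function.*

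*Proof.* By (8), we pass from $i$ to $i+1$ by the successive operations
$$\ell_{i+1,j}=\ell_{ij}+\delta_i,\qquad\omega_{i+1}=\omega_i+10\,\delta_i,\qquad\delta_{i+1}=\delta_i+\omega_{i+1}.\tag{9}$$
We pass from $j$ to $j+1$ by
$$\ell_{i,j+1}=\ell_{ij}-\delta_j',\qquad\delta_{j+1}'=\delta_j'+\omega_i-10\,\ell_{i,j+1}+5.$$
Each operation adds to one generator an integer combination of the others. $\square$

**Lemma 9.** *For even $n\ge4$ and $N\ge1$, there is a rational polytope in $\mathbb R^n$ with $nN+1$ constraints in which $N^n$ bases have a certificate whose split function involves only $x_1,\dots,x_4$.*

*Proof.* Let $T$ be a set of $N$ positive numbers less than $1/(100h)$. We use the following program for both $\Gamma$ and $\Gamma'$.

- Step 1 computes $y_1:=\max_{1\le k\le N}\big(-2\lambda^kt(\xi)-\lambda^{-k}\xi_2\big)$.
- Step 2 rounds $-y_1-\frac34$ to $T$.
- Step $r$, for $3\le r\le h$, rounds $\lambda^N\xi_r$ to $T$.

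For $i\in\{1,\dots,N\}$ and $\tau=(\tau_2,\dots,\tau_h)\in T^{h-1}$, let $\xi(i,\tau)$ be the point determined by
$$\lambda^it(\xi)=\tfrac14+\tau_2,\qquad\lambda^{-i}\xi_2=\tfrac14-\tau_2,\qquad\lambda^N\xi_r=\tau_r\quad(r\ge3).$$
It satisfies $w_i(\xi)=\frac12$. By the choice of $T$, it is positive, and
$$\xi_1>\lambda^{-i}/5,\qquad\xi_2>\lambda^i/5.\tag{10}$$

At this point, the quantity $2\lambda^kt(\xi)+\lambda^{-k}\xi_2$ equals $\frac34+\tau_2<1$ for $k=i$. By (10), it exceeds $\lambda/5>2$ for $k\ne i$. So step 1 selects $i$ and returns $y_1=-\frac34-\tau_2$. Each later step $r$ then selects $\tau_r$. Hence the $N^h$ points $\xi(i,\tau)$ are regular and have different traces. Note that step 1 both identifies the region $i$ and outputs the position $\tau_2$ within it. This is why the same $N$ constraints of step 2 serve all $N$ regions.

Now take $\xi^*:=\xi(i,\tau)$, $\eta^*:=\xi(j,\tau')$ and $\ell:=\ell_{ij}$. Conditions (S1) and (S2) hold. With $e_r$ denoting the unit vectors of $\mathbb R^h$, let $D$ consist of
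$$\begin{aligned}d^1&:=\tfrac1{10}\big(\lambda^{-i}e_1-\lambda^ie_2;\ 0\big),\\ d^2&:=\tfrac1{10}\big(0;\ \lambda^{-j}e_1-\lambda^je_2\big),\\ d^3&:=\tfrac1{10}\big(\lambda^{-i}e_1;\ \lambda^{-j}e_1\big),\end{aligned}$$
and of the vectors $\frac1K(e_r-e_1;0)$ and $\frac1K(0;e_r-e_1)$ for $r\ge3$. By (10), a large enough $K$ makes $\frac12(\xi^*,\eta^*)\pm d$ positive for all $d\in D$ and all choices of $(i,\tau,j,\tau')$.

We check that $D$ isolates $\ell_{ij}$. By Lemma 8, an integer vector $\pi'$ is the linear part of an integer combination of $\ell_{ij},\delta_i,\delta_j',\omega_i,x_5,\dots,x_n$. Suppose that some coefficient other than that of $\ell_{ij}$ is non-zero.

- The vectors containing the factor $1/K$ are the unit vectors of the variables $x_5,\dots,x_n$. They settle the case where one of these variables has a non-zero coefficient.
- Moving by $d^1$ changes $\delta_i$ by $(\lambda-\lambda^{-1})/10>1$ and leaves the other listed functions unchanged. So $|\pi'^Td^1|\ge1$ if $\delta_i$ has a non-zero coefficient. The vector $d^2$ does the same for $\delta_j'$.
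- In the remaining case, only $\ell_{ij}$ and $\omega_i$ occur, and $\omega_i$ has a non-zero coefficient. Moving by $d^3$ leaves $\ell_{ij}$ unchanged and changes $\omega_i$ by $1$. So $|\pi'^Td^3|\ge1$.

Thus (S3) holds. We have $N^{2h}$ seeds with different pairs of traces, and Lemma 6 applies. $\square$

### 5.3. Dimension three and proof of Theorem 2

The same unit handles the one remaining dimension.

**Lemma 10.** *Let $n=3$, $N_I=\{1,2,3\}$ and $N\ge1$. There is a rational polytope with $2N+2$ constraints in which $N^2$ bases have a certificate.*

*Proof.* Take $p=2$ and $q=1$, and now put
$$w_j:=\lambda^j\xi_1-\lambda^{-j}\eta,\qquad\ell_j:=\tfrac12+\xi_2+w_j,\qquad\delta_j:=w_{j+1}-w_j,\qquad\omega_j:=10\,w_j.$$
Let $(x_1,x_2,x_3):=(\ell_0,\delta_0,\omega_0)$. The recurrence (8) still holds. By the operations (9), the functions $\ell_j,\delta_j,\omega_j$ generate the same group as $x_1,x_2,x_3$.

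Let $T$ be a set of $N$ positive numbers less than $1/100$. The program $\Gamma$ rounds $\xi_2-\frac14$ to $T$. The program $\Gamma'$ rounds $\eta$ to $\{\lambda^j/2:1\le j\le N\}$ and has one idle step. For $1\le j\le N$ and $\tau\in T$, take the split function $\ell_j$ and
$$\xi^*:=\big(\lambda^{-j}(\tfrac14-\tau),\ \tfrac14+\tau\big),\qquad\eta^*:=\lambda^j/2,$$
$$D:=\Big\{\tfrac1{10}(\lambda^{-j},0;\ \lambda^j),\ \tfrac1{10}(\lambda^{-j},-1;\ 0)\Big\}.$$

Conditions (S1) and (S2), and the positivity in (S3), follow by substitution. The first vector of $D$ leaves $\ell_j$ and $\omega_j$ unchanged and changes $\delta_j$ by more than $1$. The second leaves $\ell_j$ unchanged and changes $\omega_j$ by $1$. So $D$ isolates $\ell_j$. The pair of traces determines $(j,\tau)$, and Lemma 6 applies. $\square$

*Proof of Theorem 2.* The upper bound was proved in Sect. 3.1. The required polytopes are given by Lemma 10 for $n=3$, by Lemma 9 for even $n\ge4$, and by Lemma 7 for odd $n\ge5$. Each has at most $nN+1$ constraints and $N^{2\lfloor n/2\rfloor}$ bases with a certificate. These bases are indispensable for $\mathrm{SC}$ by Lemma 5(iii). Taking $N:=\lfloor(m-1)/n\rfloor$ gives $\beta(n,m)=\Omega(m^{2\lfloor n/2\rfloor})$. $\square$
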